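\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textit{Theorem}}
\newtheorem{proposition}{\textit{Proposition}}
\newtheorem{algorithm}{\textit{Algorithm}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Clutter Suppression from Two Snapshots and the Half-Aperture Threshold in STAP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse recovery entered space-time adaptive processing (STAP) as a way to design a clutter filter from very few training snapshots. We determine when this is possible for an $N\times N$ array in stationary Gaussian clutter. Suppose that a filter which knows the clutter could extract the target with bounded SINR loss from a $\rho N\times\rho N$ subarray. If $\rho\le1/2$, a new polynomial-time algorithm achieves bounded loss from \emph{two} snapshots, whatever the array size and whatever the rank, separation and power of the clutter. If $\rho>1/2$, every method needs order $N^2$ snapshots, as sample matrix inversion does. Moreover, for any clutter of rank $o(N^2)$, the two-snapshot filter asymptotically attains the clutter-free optimum at all but a vanishing fraction of target positions. The main tool is a Gaussian identity which uses two noise samples to turn a nonlinear estimator into a linear filter with no increase in risk.
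\end{abstract}

\section{Introduction}

Space-time adaptive processing is the extraction of a weak moving target from strong clutter by a filter acting jointly on antenna elements and pulses \cite{ward}. The clutter covariance is unknown and has to be learned from target-free snapshots. Few such snapshots are available, so the number required is a central question of the subject.

There are two main approaches. The first works with the sample covariance. Reed, Mallett and Brennan \cite{rmb} proved that sample matrix inversion (SMI) comes within 3\,dB of the optimum once the number of snapshots is about twice the dimension. For strong low-rank clutter, diagonal loading and principal component methods lower this to about twice the rank \cite{abr,kt}. On an $N\times N$ array with an ordinary clutter ridge, these counts are of order $N^2$ and $N$. Beamspace methods \cite{jdl} need fewer snapshots but depend on sidelobes being low compared with the clutter power. Toeplitz structure has also been observed to speed up convergence \cite{fuhr}. See \cite{ccs} for recent work on the limits of finite training.

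The second approach is sparse recovery. Zhang, Li and Meng \cite{amop} applied their greedy algorithm AMOP to the dictionary of space-time steering vectors, in order to locate the clutter and place notches on it. The experiments in \cite{csstap,srstap} suggest that a handful of snapshots can be enough. However, \cite{amop} also identifies two obstacles. The dictionary is highly coherent, and the clutter is so strong that a small error in its support ruins the filter. The guarantee proved there needs restricted isometry and a limited dynamic range. The guarantees of \cite{fl} for coherent dictionaries need separated scatterers, which a ridge does not have.

This paper settles the underlying question: when does a fixed number of snapshots suffice at arbitrary dynamic range? Two snapshots suffice whenever the target can be separated from the clutter with half of the aperture in each direction. For any larger fraction, the count of Reed, Mallett and Brennan is necessary up to a constant. For sparse clutter, two snapshots give an asymptotically optimal filter on almost the whole angle-Doppler plane. We know of no earlier guarantee for a trained filter in which the number of snapshots is independent of the array size, the clutter rank and the clutter power.

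Some ingredients are borrowed. The inner step of our algorithm is a diagonally loaded form of the direct data domain method of Sarkar et al.\ \cite{sarkar}. We analyze that step by letting a fitted filter and an oracle filter commute, an idea from the adaptive denoising theory of Juditsky and Nemirovski \cite{jn}. Self-convolution of an oracle filter also appears in that theory \cite{hjno,ost}. Those results concern a filter applied to the data on which it was fitted. The new points here are the passage to a filter that works on \emph{fresh} clutter, and the matching impossibility result.

Section II describes the model and the algorithm. Section III proves the upper and lower bounds. Section IV treats computation and clutter of bounded power. Section V concludes.

\section{Description of the Algorithm}

\subsection{Model}

Write $[n]=\{0,\dots,n-1\}^2$, and let $a_n(\theta)=(e^{ik\cdot\theta})_{k\in[n]}$ be the steering vector at $\theta\in\T^2$. We normalize the thermal noise power to one. A snapshot is a circular complex Gaussian vector $z\sim\mathcal{CN}(0,\Sigma)$ with
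\[
\Sigma=I+\int a_N(\theta)a_N(\theta)^H\,d\nu(\theta).
\]
The clutter spectrum $\nu$ is an arbitrary unknown finite positive measure. We observe training snapshots $z_1,\dots,z_K$ and a test vector $z_0+s\,a_N(\theta_0)$, where $z_0,\dots,z_K$ are independent. After demodulation we may take the target position $\theta_0$ to be $0$.

A filter $w\in\C^{[n]}$, $n\le N$, has output $\sum_kw_kz_k$ and transfer function $W(\theta)=w^Ta_n(\theta)$. It is \emph{distortionless} if $W(0)=1$. Its output power and its SINR loss are
\[
P(w)=\|w\|^2+\int|W|^2d\nu,\qquad \ell(w)=N^2P(w).
\]
A distortionless filter has $\ell(w)\ge1$, and loss $1$ is the performance of the matched filter without clutter. For $M\le N$ put
\[
L_M(\nu)=\min\{M^2P(w):w\in\C^{[M]},\ W(0)=1\}\ge1 .
\]
This is the loss of an $M\times M$ array which knows $\nu$, relative to its own clutter-free performance. It measures how well that array can separate the target from the clutter.

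\subsection{Motivation}

A filter fitted to one snapshot can cancel it by playing nearby scatterers against each other. That cancellation disappears when the scatterers receive new random amplitudes. It is therefore natural to deepen the notches by squaring the transfer function, which doubles the length of the filter.

The squared filter turns out to be the gradient of a good nonlinear estimator of $s$. A good estimator can have a large gradient. We show that averaging the gradient over all mixtures of two snapshots removes the excess completely.

\subsection{The Two-Snapshot Algorithm}

For $x\in\C^{[2M-1]}$ define the complex symmetric matrix
\[
H(x)=M^{-2}(x_{j+k})_{j,k\in[M]} .
\]
Let $e_\theta=a_M(\theta)/M$ and $e=e_0$. These are unit vectors, and $H(a_{2M-1}(\theta))=e_\theta e_\theta^T$.

\begin{algorithm}\label{alg}
\mbox{}
\begin{itemize}
\item[] \textbf{Input:} snapshots $z_1,z_2$, a size $M$ with $2M-1\le N$, and $\alpha>0$. Put $\eta=\alpha/M$ and $T=N-2M+2$.
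\item[1] For a unit vector $\omega\in\C^2$, form $z=\omega_1z_1+\omega_2z_2$.
\item[2] For each of the $T^2$ windows $x=(z_{t+k})_{k\in[2M-1]}$, $t\in[T]$, compute
\[
u(x)=\arg\min\{\|(I-ee^T)H(x)u\|^2+\eta^2\|u\|^2:\ e^Tu=1\}.
\]
\item[3] Form the self-convolution $\varphi(x)=M^{-2}\,u(x)*u(x)$ and place it at the position of its window. Let $\Phi(z)\in\C^{[N]}$ be the average of these $T^2$ filters.
\item[4] Output $\hat w=\E_\omega\Phi(\omega_1z_1+\omega_2z_2)$, where $\omega$ is uniform on the unit sphere of $\C^2$.
\end{itemize}
\end{algorithm}

The transfer function of $\varphi(x)$ is $(u^Te_\theta)^2$, so $\hat w$ is distortionless. The algorithm uses no grid and no estimate of the sparsity or power of the clutter. An error in the assumed noise level only changes the value of $\alpha$. Section IV replaces the integral in step 4 by a finite sum.

\section{Theoretical Analysis of Performance}

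Let $M=\lfloor\rho N\rfloor$. Define $K^*$ as the least $K$ for which some rule maps $K$ snapshots to a distortionless filter satisfying
\[
\E\,\ell\le L'\quad\text{for every }\nu\text{ with }L_M(\nu)\le L .
\]

\begin{theorem}[Half-aperture threshold]\label{main}
Fix $0<\rho\le1$, $L>1$ and any $L'\ge10L^2/\rho^2$. For all sufficiently large $N$,
\[
K^*\le2\quad\text{if }\rho\le\tfrac12,
\qquad\qquad
cN^2\le K^*\le2N^2\quad\text{if }\rho>\tfrac12,
\]
where $c=c(\rho,L')>0$. The lower bound also holds for arbitrary estimators $\hat s$ based on the training and test data, with $N^2\E|\hat s-s|^2$ in place of $\E\,\ell$.
\end{theorem}

\begin{theorem}[Sparse clutter]\label{sparse}
Let $0<\epsilon\le1/4$, and suppose that the clutter covariance $\Sigma-I$ has rank at most $\epsilon^7N^2$. Run Algorithm~\ref{alg} with $M=\lceil\epsilon N\rceil$ and $\alpha=\epsilon^{-2}$. Then
\[
\E\,\ell(\hat w)\le(1+8\epsilon)^2
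\]
for all target positions $\theta_0$ outside a set of normalized measure at most $2\epsilon$.
\end{theorem}

Theorem~\ref{sparse} covers any $o(N^2)$ point scatterers, with arbitrary positions and powers. It also covers any spectrum on a ridge of fixed integer slope, whose rank is $O(N)$.

\subsection{Linearization by Two Snapshots}

The first step holds for every Gaussian covariance. For $F:\C^n\to\C$, let $\partial F=(\partial F/\partial z_j)_j$ denote the vector of Wirtinger derivatives.

\begin{proposition}\label{lin}
Let $F$ be smooth, with $F$ and its first derivatives of polynomial growth. Let $z_0,z_1,z_2$ be independent $\mathcal{CN}(0,\Sigma)$ vectors, and put
\[
w=\E_\omega\,\partial F(\omega_1z_1+\omega_2z_2).
\]
Then $\E|w^Tz_0|^2\le\E|F(z_0)|^2$. Equality holds if $F(e^{it}z)=e^{it}F(z)$ for all real $t$.
\end{proposition}

\begin{IEEEproof}
Replacing $F(z)$ by $F(\Sigma^{1/2}z)$ reduces the claim to $\Sigma=I$. The left side is then $\E\|w\|^2$.

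We use It\^o's complex Hermite polynomials \cite{ito}, defined for multi-indices $\mathbf p,\mathbf q$ by
\[
\exp(s\cdot z+t\cdot\bar z-s\cdot t)=\sum_{\mathbf p,\mathbf q}\frac{s^{\mathbf p}t^{\mathbf q}}{\mathbf p!\,\mathbf q!}h_{\mathbf p,\mathbf q}(z).
\]
They form an orthogonal basis of Gaussian $L^2$, with squared norms $\mathbf p!\,\mathbf q!$. Write $F=\sum F_{p,q}$, where $F_{p,q}$ collects the terms of bidegree $(|\mathbf p|,|\mathbf q|)=(p,q)$. The generating function gives two facts.
\begin{itemize}
\item The entries of $\partial F_{p,q}$ have bidegree $(p-1,q)$, and $\E\|\partial F_{p,q}\|^2=p\,\E|F_{p,q}|^2$.
\item If $z'=\tau z+\sqrt{1-|\tau|^2}\,z''$ with $z''$ an independent copy of $z$, then $\E[G(z')\mid z]=\tau^p\bar\tau^qG(z)$ for every $G$ of bidegree $(p,q)$.
\end{itemize}
Integration by parts shows that $\partial F=\sum\partial F_{p,q}$ in $L^2$. In particular $\sum p\,\E|F_{p,q}|^2<\infty$.

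Let $\omega,\omega'$ be independent and uniform on the sphere. Given these vectors, the two mixtures are standard Gaussian vectors with correlation $\tau=\omega^H\omega'$. Hence
\[
\E\|w\|^2=\sum_{p\ge1,\,q\ge0}p\;\E[\tau^{p-1}\bar\tau^q]\;\E|F_{p,q}|^2 .
\]
A coordinate of a uniform unit vector in $\C^2$ is uniform on the unit disc. So $\E[\tau^{p-1}\bar\tau^q]$ equals $1/p$ if $q=p-1$ and vanishes otherwise. Therefore
\[
\E\|w\|^2=\sum_{p\ge1}\E|F_{p,p-1}|^2\le\E|F|^2 .
\]
Under the phase condition, only the components with $p-q=1$ are present.
\end{IEEEproof}

Differentiation multiplies the energy of a component by $p$, and averaging over the sphere divides it by exactly $p$. This is the reason for using two snapshots.

\subsection{Loss of the Two-Snapshot Filter}

\begin{proposition}\label{upper}
For every $\nu$, with $L=L_M(\nu)$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{oracle}
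\sqrt{\E\,\ell(\hat w)}\le\frac{N}{\max(M,T)}+\frac NM\Big(\sqrt{L-1}+\alpha(L-1)+\frac{\sqrt2\,L}{\alpha}\Big).
\end{equation}
In particular, $\alpha=1$ gives $\E\,\ell(\hat w)\le(3LN/M)^2$.
\end{proposition}

\begin{IEEEproof}
Put $f(x)=e^TH(x)u(x)$, and let $F(z)$ be the average of $f$ over the $T^2$ windows of $z$.

\emph{Step 1: $\partial F=\Phi$.} Complete $e$ to a real orthonormal basis, and write in this basis
\[
H=\begin{pmatrix}h&b^T\\ b&B\end{pmatrix},\qquad B=B^T,\qquad u=\begin{pmatrix}1\\ \hat v\end{pmatrix}.
\]
The vector $\hat v$ minimizes $\mathcal J(v)=\|b+Bv\|^2+\eta^2\|v\|^2$. Thus $\hat v=-Sb$, where
\[
S=(B^HB+\eta^2I)^{-1}B^H=B^H(BB^H+\eta^2I)^{-1}=S^T.
\]
So $f=h-b^TSb$ is smooth, and it and its derivatives have polynomial growth. In the holomorphic differential $B^H$ is held fixed, which gives $dS=-S\,dB\,S$. Consequently
\[
df=dh+2\hat v^Tdb+\hat v^TdB\,\hat v=u^TH(dx)u=\varphi(x)^Tdx .
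\]
Hence $\partial F=\Phi$, and Proposition~\ref{lin} yields $\E P(\hat w)\le\E|F(z)|^2$.

\emph{Step 2: comparison with a linear estimator.} Let $w_*$ attain $L_M(\nu)$. Write $u_*=Mw_*=(1,v_*)$ in the same basis, so that $\|v_*\|^2\le L-1$. Put
\[
f_*(x)=e^TH(x)u_*,\qquad X=\|H(x)u_*\|^2 .
\]
Each of the $M^2$ entries of $H(x)u_*$ is $1/M$ times the output of a translate of $w_*$. Therefore $\E X=P(w_*)=L/M^2$. Since $H(x)u_*$ is circular Gaussian, $\E X^2\le2(\E X)^2$.

Let $\hat r=b+B\hat v$ and $r_*=b+Bv_*$. By the symmetry of $B$,
\[
f-f_*=b^T(\hat v-v_*)=r_*^T\hat v-\hat r^Tv_* .
\]
The Cauchy--Schwarz inequality and $\mathcal J(\hat v)\le\mathcal J(v_*)$ give
\begin{equation}\label{compare}
|f-f_*|\le\frac{\sqrt{\mathcal J(\hat v)\mathcal J(v_*)}}{\eta}\le\frac{\mathcal J(v_*)}{\eta}\le\eta(L-1)+\frac X\eta .
\end{equation}
All windows have the same law. If $F_*$ is the average of $f_*$ over the windows, it follows that
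\begin{equation}\label{diff}
\big(\E|F-F_*|^2\big)^{1/2}\le\frac1M\Big(\alpha(L-1)+\frac{\sqrt2\,L}{\alpha}\Big).
\end{equation}

\emph{Step 3: the linear estimator.} Let $\chi_n=a_n(0)/n^2$ be the uniform filter. It has norm $1/n$, and its transfer function is bounded by one. The estimator $F_*$ is the output of the filter $\chi_T*\chi_M*w_*$. This filter has norm at most $1/\max(M,T)+\|w_*-\chi_M\|$, and its transfer function is bounded by $|W_*|$. Also
\[
\|w_*-\chi_M\|^2+\int|W_*|^2d\nu=P(w_*)-M^{-2}=\frac{L-1}{M^2}.
\]
Thus $(\E|F_*|^2)^{1/2}\le1/\max(M,T)+\sqrt{L-1}/M$. Adding (\ref{diff}) and multiplying by $N$ proves (\ref{oracle}). The last assertion follows from $\sqrt{L-1}\le L/2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{sparse}]
Let $\Pi$ be the orthogonal projection onto the range of the clutter covariance of the $M\times M$ subarray, and put $p(\theta)=\|\Pi e_\theta\|^2$. The mean of $p$ over $\T^2$ is $\operatorname{rank}(\Pi)/M^2\le\epsilon^5$. By Markov's inequality, $p(\theta_0)\le\epsilon^4/2$ outside a set of measure at most $2\epsilon$.

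At such a target, take the distortionless filter whose complex conjugate is proportional to $(I-\Pi)e_{\theta_0}$. It annihilates the clutter, and shows that $L_M\le1/(1-p(\theta_0))\le1+\epsilon^4$. The bracket in (\ref{oracle}) is then at most $4\epsilon^2$, and $N/M\le1/\epsilon$. Finally $T>(1-2\epsilon)N$, so $N/T\le1+4\epsilon$.
\end{IEEEproof}

Note that $F(z+s\,a_N(0))=F(z)+s$. So $F$ is itself a nonlinear estimator of $s$, to be recomputed in each range cell. Proposition~\ref{lin} replaces it by a single set of weights that serves all cells with the same clutter statistics.

\subsection{Clutter That Forces Double Notches}

For the lower bound we use tight clusters of scatterers. Each cluster lies on a curve, so a filter that knows the clutter removes it with a simple zero. A processor with too few snapshots cannot learn the fine positions within a cluster, and in effect must use a double zero.

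In this subsection $2\le M\le N$. Let $x_l=2\pi l/M$ and $\xi_l=(x_l,0)$, and let $\mathcal I$ be a set of integers that are nonzero and distinct modulo $M$.

\begin{proposition}\label{clusters}
Let $|\mathcal I|D\le M(M-1)$ and $\Delta>0$. There are points $\theta_j$, divided into groups $C_l$ $(l\in\mathcal I)$ of size $D$, with the following properties.
\begin{enumerate}
\item $|\theta_j-\xi_l|_\infty\le\Delta/N$ for $j\in C_l$.
\item Every measure $\nu$ supported on a sufficiently small perturbation of the configuration $(\theta_j)$ has $L_M(\nu)\le1+1/M$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
Let $\mathcal T$ be the span of the functions $e^{i(k-(M-1)/2)x}$, $0\le k<M$. After removal of a unimodular factor, the transfer functions of filters on $[M]$ are the elements of $\mathcal T\otimes\mathcal T$. Put $d_n(x)=\sin(nx/2)/(n\sin(x/2))$ and $d=d_M$. The points $x_1,\dots,x_{M-1}$ are simple zeros of $d$. Consider
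\[
W_\tau(x,y)=d_{M-1}(y)\big[d(x)\cos(y/2)+\tau d'(x)\sin(y/2)\big]\in\mathcal T\otimes\mathcal T .
\]
We have $W_\tau(0)=1$. At $\tau=0$ the coefficient vector satisfies
\[
M^2\|w_\tau\|^2=\frac{M(M-3/2)}{(M-1)^2}<1+\frac1M .
\]
Fix a real $\tau\ne0$ for which the strict inequality persists. With $q=d/d'$, the function $W_\tau$ vanishes on an arc through each $\xi_l$, given by $\tan(y/2)=-q(x)/\tau$.

Let $\mathcal T_0=\{u\in\mathcal T:u(0)=0\}$ and $\mathcal U=\mathcal T_0\otimes\mathcal T$. This space has dimension $M(M-1)$, and its elements vanish at the origin. We claim that no nonzero $U\in\mathcal U$ vanishes on a subarc. Write
\[
U=\cos^{M-1}(y/2)\sum_{m=0}^{M-1}u_m(x)\tan^m(y/2),\qquad u_m\in\mathcal T_0 .
\]
If $U$ vanishes on a subarc, the meromorphic function $\sum_mu_m(-q/\tau)^m$ vanishes identically. Evaluating it at the zeros of $d$ shows that $u_0$ vanishes at $x_1,\dots,x_{M-1}$. It also vanishes at $0$, so $u_0=0$. Dividing by $q$ and repeating gives $U=0$.

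We can therefore choose points one at a time, $D$ on each arc and as close to $\xi_l$ as required, so that their evaluation functionals on $\mathcal U$ are linearly independent. Indeed, while fewer than $\dim\mathcal U$ points have been chosen, some nonzero $U$ vanishes at all of them, and the next point can be taken where $U\ne0$.

Choose $U_j\in\mathcal U$ equal to one at $\theta_j$ and zero at the other points. For a nearby configuration $(\theta_j')$, the matrix $(U_j(\theta'_k))$ is close to the identity and the values $W_\tau(\theta_k')$ are close to zero. Subtracting a small combination of the $U_j$ from $W_\tau$ thus gives a distortionless filter that vanishes at every $\theta_j'$ and has $M^2\|w\|^2<1+1/M$.
\end{IEEEproof}

Write $\hat a=a_N/N$ and $\hat a'=N^{-1}\partial\hat a/\partial x$, where $x$ is the first coordinate of $\theta$. Let $\delta$ be the distance from $\hat a(0)$ to the span of the vectors $\hat a(\xi_l),\hat a'(\xi_l)$, $l\in\mathcal I$.

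\begin{proposition}\label{info}
Suppose that $D\ge2K+2$ and $|\mathcal I|D\le M(M-1)$. Every estimator $\hat s$ based on $K$ training snapshots and the test vector satisfies
\[
\sup N^2\,\E|\hat s-s|^2\ge\delta^{-2}.
\]
The supremum is over $s\in\C$ and over spectra with at most $|\mathcal I|D$ atoms and $L_M(\nu)\le1+1/M$.
\end{proposition}

\begin{IEEEproof}
Take the points of Proposition~\ref{clusters} and numbers $A>R>0$. Introduce real parameters $\beta_j,\gamma_j\in[-R,R]$. Scatterer $j$ is placed at $\theta_j'=\theta_j+(\gamma_j/(NA),0)$ and has mass $(A+\beta_j)^2/N^2$. For fixed $R$ and fixed points, all these spectra are admissible once $A$ is large. Let the real and imaginary parts of $s'=Ns$ also range over $[-R,R]$.

The data can be generated as
\[
y_t=\sum_jg_{tj}(A+\beta_j)\hat a(\theta_j')+\mathbf 1_{t=0}\,s'\hat a(0)+n_t,\qquad0\le t\le K,
\]
where the $g_{tj}$ and the entries of the $n_t$ are independent $\mathcal{CN}(0,1)$ variables. Reveal $g=(g_{tj})$ to the estimator. Given $g$, we observe a mean vector $m$, depending smoothly on the parameters, in white noise.

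Give the parameters independent priors with density $R^{-1}\cos^2(\pi t/2R)$, whose Fisher information is $\pi^2/R^2$. The van Trees inequality \cite{gl}, applied in a constant direction $v$, states that the Bayes risk for a real linear functional $\lambda$ of the parameters is at least
\begin{equation}\label{vt}
\frac{\lambda(v)^2}{2\sup\|\partial_vm\|^2+\pi^2\|v\|^2/R^2}.
\end{equation}

Write the projection of $\hat a(0)$ onto the span above as $\sum_l(c_l\hat a(\xi_l)+c_l'\hat a'(\xi_l))$. For $\varsigma\in\{1,i\}$, define a direction $v^\varsigma$ as follows. Its $s'$ component is $\varsigma$. Its other components are the real solution of least norm of
\begin{equation}\label{system}
\sum_{j\in C_l}g_{tj}\dot\beta_j=-\mathbf 1_{t=0}\,\varsigma c_l,\qquad
\sum_{j\in C_l}g_{tj}\dot\gamma_j=-\mathbf 1_{t=0}\,\varsigma c_l'
\end{equation}
for all $l$ and $t$. Each system has a real Gaussian matrix of size $(2K+2)\times D$, so it is almost surely solvable. The direction $v^\varsigma$ does not depend on $A$, $R$ or the points $\theta_j$.

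The derivatives of the mean of $y_t$ with respect to $\beta_j$ and $\gamma_j$ are
\[
g_{tj}\hat a(\theta_j')\quad\text{and}\quad g_{tj}(1+\beta_j/A)\hat a'(\theta_j').
\]
For $j\in C_l$ they differ in norm from $g_{tj}\hat a(\xi_l)$ and $g_{tj}\hat a'(\xi_l)$ by at most $\zeta|g_{tj}|$, where $\zeta=2\Delta+2R/A$. With these replacements, (\ref{system}) makes the derivative along $v^\varsigma$ vanish for $t\ge1$ and have norm $\delta$ for $t=0$. Hence
\[
\|\partial_{v^\varsigma}m\|\le\delta+\sqrt2\,\zeta\|g\|_F\|v^\varsigma\| .
\]
Apply (\ref{vt}) to the real and imaginary parts of $s'$, and average over $g$:
\begin{equation}\label{lower}
\sup N^2\E|\hat s-s|^2\ge\E_g\sum_{\varsigma\in\{1,i\}}
\frac{1}{2\big(\delta+\sqrt2\,\zeta\|g\|_F\|v^\varsigma\|\big)^2+\pi^2\|v^\varsigma\|^2/R^2}.
\end{equation}
Let $A\to\infty$, then $\Delta\to0$, then $R\to\infty$. Monotone convergence completes the proof.
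\end{IEEEproof}

\subsection{The Threshold}

It remains to show that double zeros do not fit into less than twice the aperture.

\begin{proposition}\label{exp}
Let $2\le M\le N$, and take suprema over $s$ and over spectra with $L_M(\nu)\le1+1/M$.
\begin{enumerate}
\item Let $J$ be an integer with $1\le J<M/2$ and $4J(K+1)\le M(M-1)$. Then, already for spectra with $4J(K+1)$ atoms, every estimator has
\[
\sup N^2\E|\hat s-s|^2\ge J^{-4}\exp\big(4(2-N/M)J-8\big).
\]
\item If $N\le2M-2$ and $2K+2\le M$, the supremum is infinite for every estimator.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We apply Proposition~\ref{info} with $D=2K+2$. All the vectors defining $\delta$ have the same second tensor factor. By duality, $\delta$ is the maximum of $|V(0)|$ over the functions
\[
V(x)=N^{-1/2}\sum_{k=0}^{N-1}v_ke^{i(k-(N-1)/2)x},\qquad\|v\|\le1,
\]
that have a double zero at each $x_l$, $l\in\mathcal I$.

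For part 2, take $\mathcal I=\{1,\dots,M-1\}$. A polynomial of degree at most $2M-3$ with $M-1$ double zeros is zero, so $\delta=0$.

For part 1, take $\mathcal I=\{\pm1,\dots,\pm J\}$. For complex $x$ we have $|V(x)|\le e^{N|\operatorname{Im}x|/2}$. Jensen's formula on the circle of radius $2\pi J/M$ gives
\[
\log|V(0)|\le\frac{2NJ}M-4\log\frac{J^J}{J!}\le-2\Big(2-\frac NM\Big)J+4+2\log J,
\]
where we used $\log J!\le(J+\frac12)\log J-J+1$. This is the required bound on $\delta^{-2}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
If $\rho\le1/2$, Proposition~\ref{upper} with $\alpha=1$ gives expected loss at most $(3LN/M)^2$, which is below $L'$ for large $N$.

Let $\rho>1/2$. Then $2-N/M\to2-1/\rho>0$. Choose a constant $J$ for which the bound in part 1 of Proposition~\ref{exp} exceeds $L'$ for all large $N$. Since $1+1/M\le L$ eventually, a successful rule must have $4J(K+1)>M(M-1)$.

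For the upper bound we use the theorem of \cite{rmb}. In dimension $n\ge2$, with $K\ge n$ snapshots, the ratio of the optimal output power to that of the distortionless SMI filter has the law $\mathrm{Beta}(K-n+2,n-1)$. The expected output power is therefore $K/(K-n+1)$ times the optimum. With $n=N^2$ and $K=2N^2$, the expected loss is at most $2LN^2/M^2\le L'$.
\end{IEEEproof}

The threshold is sharp to a single row and column of the array. Consider the class $L_M\le1+1/M$. If $N=2M-1$, two snapshots give a loss bounded by an absolute constant. If $N=2M-2$, the worst-case loss is infinite even with $\lfloor M/2\rfloor-1$ snapshots.

\section{Practical Considerations}

\subsection{Computational Cost}

Let $\hat w_Q$ be the filter obtained by averaging in step 4 over $Q$ independent random choices of $\omega$. The required $Q$ does not depend on the clutter power.

\begin{proposition}\label{mc}
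If $L_M(\nu)\le L$, then $\E\,\ell(\hat w_Q)\le\E\,\ell(\hat w)+CN^2/Q$, where $C$ depends only on $L$ and $\alpha$.
\end{proposition}

\begin{IEEEproof}
Given $z_1,z_2$, the $Q$ terms are independent with mean $\hat w$. The quadratic form $P$ is convex and invariant under translation of the filter. Hence
\[
\E P(\hat w_Q)\le\E P(\hat w)+Q^{-1}\E P(\varphi(x)),
\]
where $x$ is one window of a snapshot. We must show that $\E P(\varphi(x))\le C$.

Let $\mu$ be the sum of $\nu$ and normalized Lebesgue measure, so that $P(w)=\int|W|^2d\mu$. Put
\[
G=(\eta^2I+H^HH)^{-1},\qquad\lambda(\theta)=e_\theta^TG\bar e_\theta,\qquad Y=u^HG^{-1}u .
\]
By Cauchy--Schwarz, $|u^Te_\theta|^2\le Y\lambda(\theta)$. So $P(\varphi(x))\le Y^2\int\lambda^2d\mu$. In the notation of Proposition~\ref{upper}, $Y=\eta^2+|f|^2+\mathcal J(\hat v)$ and $|f_*|^2\le X$. With $X_0=X/\E X$, inequality (\ref{compare}) gives $Y\le C_1(1+X_0)^2/M^2$. Thus
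\begin{equation}\label{Y}
P(\varphi(x))\le C_2M^{-4}\exp(X_0/2)\int\lambda^2d\mu ,
\end{equation}
with $C_1,C_2$ depending only on $L$ and $\alpha$.

Consider $\psi(x)=\log\det(\eta^2I+H^HH)$. Since $H=H^T$, we have $I-HGH^H=\eta^2\bar G$. Differentiation gives, for any direction $y$,
\[
x^T\partial\psi=\tr(GH^HH)\le M^2,\qquad
\sum_{j,k}y_j\bar y_k\,\partial_j\bar\partial_k\psi=\eta^2\tr\big(G\,H(y)^H\bar G\,H(y)\big)\ge0 .
\]
For $y=a_{2M-1}(\theta)$ the second expression equals $\eta^2\lambda(\theta)^2$.

Let $\Sigma_0=\int a_{2M-1}a_{2M-1}^H\,d\mu$ be the covariance of $x$. Under any law $\mathcal{CN}(0,\Sigma')$ with $\Sigma'\succeq\Sigma_0$, positivity and Gaussian integration by parts give
\[
\eta^2\,\E'\!\int\lambda^2d\mu\le\E'\sum_{j,k}\Sigma'_{jk}\,\partial_j\bar\partial_k\psi=\E'[x^T\partial\psi]\le M^2 .
\]
The variable $X_0$ is a nonnegative Hermitian form in $x$ with mean one. Weighting the law of $x$ by $\exp(X_0/2)$ therefore produces such a Gaussian law. Its normalizing constant is $\prod_j(1-t_j/2)^{-1}\le2$, where the eigenvalues $t_j\ge0$ of the whitened form sum to one. Taking expectations in (\ref{Y}) gives $\E P(\varphi(x))\le2C_2M^{-2}\eta^{-2}=2C_2/\alpha^2$.
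\end{IEEEproof}

For fixed $L$ and $\alpha$, an additive tolerance $t$ in the loss needs $Q=O(N^2/t)$ mixtures. Each mixture needs $T^2$ ridge regressions in $M^2-1$ unknowns. A direct implementation thus uses $O(QT^2M^6)$ arithmetic operations. The mixtures are generated by the processor and consume no additional data.

\subsection{Clutter of Bounded Power}

The spectra in Proposition~\ref{info} are extremely strong, and this is unavoidable. Define $K^*_\kappa$ as $K^*$, with the additional restriction $N^2\nu(\T^2)\le\kappa$ on the clutter-to-noise ratio. Of course $K^*_\kappa\le2$ for $\rho\le1/2$. Beyond the threshold, the number of snapshots grows with the clutter level measured in decibels.

\begin{proposition}\label{cnr}
Fix $1/2<\rho<1$, and $L,L'$ as in Theorem~\ref{main}. There are constants $c,C>0$ such that, for all sufficiently large $N$ and $\kappa$,
\[
c\min\Big(N,\frac{\log\kappa}{\log\log\kappa}\Big)\le K^*_\kappa\le C\log^2\kappa .
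\]
\end{proposition}

\begin{IEEEproof}
\emph{Upper bound.} We use a beamspace processor in the manner of \cite{jdl}. Let $p=\lceil\log\kappa\rceil$ and $m=\lfloor(N-M)/p\rfloor+1$. Convolve the optimal filter $w_*$ on $[M]$ with $p$ copies of $\chi_m$. The result $w$ is distortionless, fits in $[N]$, and has $P(w)\le P(w_*)$. For $\theta\in[-\pi,\pi]^2$,
\[
|W(\theta)|\le\big(\pi/(m|\theta|_\infty)\big)^p\,|W_*(\theta)| .
\]
Let $\mathcal V$ be the space of filters on $[N]$ whose transfer functions vanish at all DFT frequencies with $|\theta|_\infty\ge3\pi/m$. It does not depend on $\nu$, and its dimension is at most $(3N/m+1)^2=O(p^2)$.

The orthogonal projection of $w$ onto $\mathcal V$ is distortionless. By Parseval's identity the remainder has norm at most $3^{-p}\|w_*\|$. Its output power is therefore at most $(1+\kappa)9^{-p}\|w_*\|^2\le P(w_*)$. So $\mathcal V$ contains a distortionless filter of output power at most $4P(w_*)$. SMI within $\mathcal V$, with $2\dim\mathcal V$ snapshots, has expected loss at most $8LN^2/M^2\le L'$.

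\emph{Lower bound.} We repeat the proof of Proposition~\ref{info} with explicit points. Take $\mathcal I=\{\pm1,\dots,\pm J\}$, with $J$ fixed so that $\delta^2\le1/(8L')$ for all large $N$. Put
\[
D=\Big\lfloor\min\Big(\frac M2,\frac{\log\kappa}{15\log\log\kappa}\Big)\Big\rfloor,\qquad K=\lfloor D/2\rfloor-2,
\]
and $R=D$, $\Delta=D^{-2}$, $A=D^{7D}$. For large $D$, the clutter-to-noise ratio is at most $2JD(A+R)^2\le D^{15D}\le\kappa$.

Use the points $(x_l,y_n)$ with $y_n=n\Delta/(DN)$, $1\le n\le D$. They are zeros of the transfer function of $\chi_M$, which has $M^2\|\chi_M\|^2=1$. Let $b=\lfloor M/(2D)\rfloor$ and $E_m(x)=m^{-1}\sum_{k=0}^{m-1}e^{ikx}$. The functions
\[
U_{l,n}(x,y)=E_M(x-x_l)\,E_{\lceil M/2\rceil}(y-y_n)\prod_{n'\ne n}\frac{e^{iby}-e^{iby_{n'}}}{e^{iby_n}-e^{iby_{n'}}}
\]
are transfer functions of filters on $[M]$. They vanish at the origin and form a Lagrange basis for the points. Each denominator has modulus at least a constant times $D^{-4}$, so their coefficient norms are at most $D^{5D}/M$ for large $D$.

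If a filter on $[M]$ has norm $r/M$, a displacement of size $R/(NA)$ in $x$ changes its transfer function by at most $rD/A$. At the displaced points, the Lagrange matrix is thus entrywise within $D^{1-2D}$ of the identity, and the transfer function of $\chi_M$ is at most $D/A$ in modulus. The correction that restores the zeros has norm $O(D^{2-2D})/M$. Hence all the spectra in the family have $L_M\le L$ for large $D$, and (\ref{lower}) applies.

The coefficients $c_l,c_l'$ are bounded in $N$. Indeed, the Gram matrix of the vectors $\hat a(\xi_l),\hat a'(\xi_l)$ converges to that of the linearly independent functions $e^{2\pi ilt/\rho}$ and $it\,e^{2\pi ilt/\rho}$ on $[0,1]$. Since $D\ge2K+4$, the real matrix $\Gamma$ of each system in (\ref{system}) satisfies
\[
\E(\Gamma\Gamma^T)^{-1}=\frac{2}{D-2K-3}\,I\preceq2I
\]
by the formula for the mean of an inverse Wishart matrix. So, with probability at least $1/2$, both $\|v^\varsigma\|$ are $O(1)$ and $\|g\|_F=O(D)$. As $\zeta=O(D^{-2})$, the right side of (\ref{lower}) is at least $1/(2\delta^2+O(1/D))$. This exceeds $L'$ for large $D$, and so $K^*_\kappa>K$.
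\end{IEEEproof}

\section{Conclusion}

The number of training snapshots needed in STAP has a sharp threshold at half of the aperture. If the target can be separated from the clutter with half of the aperture, two snapshots give bounded loss at any dynamic range. If it needs any larger fraction, no method improves on the order of sample matrix inversion in the worst case. For sparse clutter, two snapshots are asymptotically optimal at almost all target positions, and the support of the clutter never has to be recovered.

The results assume Gaussian snapshots and exact stationarity across the array. The constants have not been optimized, and we report no simulations; in particular, Theorem~\ref{sparse} is informative only for large arrays. We leave open whether one snapshot suffices at exactly half of the aperture, and the precise growth of $K^*_\kappa$ between the bounds of Proposition~\ref{cnr}.

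\end{document}
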